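\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\Ad}{\upsilon}
\newcommand{\E}{\operatorname{E}}
\newcommand{\EU}{\operatorname{EU}}
\newcommand{\La}{\Lambda}

\title{Delegative Reinforcement Learning with a Fallible Advisor:\\ the exact price of doing better}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delegative reinforcement learning avoids traps by relying on an advisor that never enters one. We drop this assumption and determine what remains achievable. Call an agent $C$-safe if, in every finite Markov decision process, for every loss function and every time discount, its expected loss is at most $C$ times the advisor's, up to an arbitrarily small additive term. When the advisor's chain is irreducible, we find the exact long-run reward that an anytime $C$-safe agent can reliably attain. It is the best reward obtainable by reweighting the advisor's state-action frequencies with weights whose largest and smallest values differ by a factor of at most $C$. One algorithm approaches this value in a single life and in polynomial time, knowing neither the dynamics nor the advisor. Its safety needs no assumption about mixing or reversibility. With $S$ states and nonzero advisor probabilities at least $\epsilon$, it delegates $\tilde O(S^2/\epsilon)$ times in its whole life at fixed accuracy, and this is optimal up to logarithms. For infinite state spaces with bounded transition densities and a known class of advisors, we show that a number of delegations polylogarithmic in the horizon suffices to match the advisor.
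\end{abstract}

\section{Introduction}

A \emph{trap} is a part of an environment whose entry destroys value permanently. An agent that cannot be reset is unable to find traps by trial and error, so it needs outside knowledge. In \emph{delegative reinforcement learning} (DRL), introduced by Kosoy \cite{Kosoy2019}, this knowledge comes from an advisor to whom the agent may hand any single decision. Kosoy showed that the agent can approach the optimal value while delegating rarely, even if the advisor is far from optimal. The advisor must take an optimal action with some probability, and must take a dangerous action with probability exactly zero.

The second requirement excludes the applications that motivate the theory. Every driver and every surgeon has a positive accident rate. Moreover, accidents need not come from rare slips that an agent could filter out. An ordinary action, taken all the time, can carry a risk far too small to appear in any training period. In such a world no agent is perfectly safe. We can still ask that it be at most $C$ times as dangerous as its advisor. How much better than the advisor can such an agent perform, and can it ever stop delegating?

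Consider an environment with one state and two actions. Action $a$ pays $1$, action $b$ pays $0$, and the advisor tosses a fair coin. Always playing $a$ only doubles its frequency, so one might expect it to at most double the risk. Suppose, however, that $a$ is fatal with probability $p\kappa$, whereas $b$ leads to permanent safety with probability $\kappa$. Then the advisor dies with probability less than $p$, and the agent dies almost surely. As $\kappa\to0$, no experiment of bounded length distinguishes this environment from the harmless one. For small $p$, playing $a$ with frequency $f$ multiplies the risk by about $f/(1-f)$. Thus the reward available at risk factor $C$ is $C/(C+1)$. Omitting what the advisor does matters as much as exaggerating it.

The idea of bounding risk by a multiple of a reference policy's risk is due to Taylor \cite{Taylor2016}, who called it quantilization. Kosoy \cite{Kosoy2018} extended it to planning in a known Markov decision process (MDP) with an unknown penalty. Both works bound frequencies from above only, which the example shows to be insufficient when the dynamics are unknown. Among learning results, Cohen and Hutter \cite{Cohen2020} compare the agent with a mentor from the history already reached, so that past damage is not counted. Cohen, Hutter and Nanda \cite{Cohen2022} bound an imitator's probability of unlikely events, with a bound that deteriorates over time. Plaut et al.\ \cite{Plaut2026} match a deterministic mentor in irreversible MDPs with sublinearly many queries, assuming that the mentor's actions transfer between nearby states. Interactive imitation learning obtains its best guarantees by assuming that single mistakes are recoverable \cite{Ross2011}. We know of no earlier characterization of the trade-off between reward and risk in a single life.

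We prove that the example is representative. Let $g_C$ be the best mean reward among stationary state-action frequencies that lie, after rescaling, between the advisor's frequencies and $C$ times them. We construct an agent that is $C$-safe in \emph{every} finite MDP and that approaches $g_C$ whenever the advisor settles into its long-run behavior within a given time (Theorem~\ref{thm:main}). No anytime $C$-safe agent reliably earns more (Theorem~\ref{thm:converse}). The factor $C$ does not depend on the number of states, the horizon or the rarity of the hazard. The number of delegations is bounded over an infinite life, and it is optimal up to logarithms (Theorem~\ref{thm:delegations}). Finally, we show that matching a stochastic advisor takes few delegations even on infinite state spaces, provided the transitions have bounded densities (Theorem~\ref{thm:smooth}).

The algorithm replaces the advisor by a finite table of its decisions. It then alternates between faithful imitation and \emph{detours} that begin and end at a frequently visited state. The main difficulty is that a detour must control, in \emph{relative} terms, the frequencies of states too rare to be observed. Following the baseline wherever data are scarce, as in \cite{Laroche2019}, is part of the solution. Done naively, however, it distorts the frequencies of slightly less rare states, and the distortion can cascade. We prevent this with an exactly stationary two-color version of the advisor's chain.

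Section~\ref{sec:results} contains the definitions and the statements. Appendix~\ref{sec:outline} describes the algorithm and the plan of the proofs, and Appendix~\ref{sec:details} gives the proofs in full.

\section{Results}
\label{sec:results}

Until Definition~\ref{def:smooth}, $\St$ and $\Ac$ are finite sets of sizes $S$ and $A$. We write $e=(s,a)$ for a state-action pair. For a vector $v$ indexed by pairs, $v(s):=\sum_a v(s,a)$, $v(B):=\sum_{s\in B}v(s)$ and $|v|:=\sum_e|v(e)|$. Constants hidden by $O(\cdot)$ are absolute.

\begin{definition}
An \emph{MDP} $M$ consists of $\St$, $\Ac$, an initial state, a transition kernel $\Tr(s'\mid e)$ and a reward function $\Rew:\St\times\Ac\to[0,1]$. An \emph{advisor} is a stationary policy $\Ad(a\mid s)$. It is \emph{$\epsilon$-granular} when each $\Ad(a\mid s)$ is either $0$ or at least $\epsilon$.
\end{definition}

Granularity makes no reference to the environment. It does not require the advisor to be safe or competent.

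\begin{definition}
An \emph{agent} $\pi$ is a randomized rule which, given the history, either chooses an action or \emph{delegates}. In the latter case an action is drawn from $\Ad(\cdot\mid s)$, executed and shown to the agent. Let $e_t$ be the pair executed at time $t\geq0$. For $\gamma\in(0,1)$, the \emph{occupancy} and the \emph{expected utility} are
\[
d^\pi_\gamma(e):=(1-\gamma)\sum_{t=0}^\infty\gamma^t\Pr[e_t=e],\qquad \EU^\pi(\gamma):=d^\pi_\gamma\cdot\Rew .
\]
We write $d^\Ad_\gamma$ for the occupancy of the agent that always delegates.
\end{definition}

\begin{definition}
An agent $\pi$ is \emph{$(C,\delta)$-safe at $\gamma$} for $(M,\Ad)$ when
\begin{equation}
d^\pi_\gamma\cdot\ell\leq C\,d^\Ad_\gamma\cdot\ell+\delta\qquad\text{for every }\ell:\St\times\Ac\to[0,1].
\end{equation}
It is \emph{$(C,\delta)$-safe} when this holds for every $\gamma\in(0,1)$.
\end{definition}

The agent is never told the loss $\ell$. Taking $\ell$ to be the indicator of an absorbing set and letting $\gamma\to1$ bounds the probability of ever entering that set. Other choices of $\ell$ cover harms that the reward function fails to express.

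Next we define the benchmark.

\begin{definition}
A \emph{flow} is a vector $z\geq0$ with $z(s')=\sum_e z(e)\Tr(s'\mid e)$ for all $s'$. Let $F$ be a recurrent class of the advisor's Markov chain, and let $\mu_F$ be its stationary distribution on pairs. For $C\geq1$, define
\begin{equation}
\label{eq:g}
g_C(F):=\max\left\{\frac{z\cdot\Rew}{|z|}\;:\;z\text{ is a flow and }\mu_F\leq z\leq C\mu_F\right\}.
\end{equation}
Let $\bar g_C$ be the expectation of $g_C(F)$ over the class that the advisor eventually enters.
\end{definition}

Thus $\bar g_1$ is the advisor's own long-run reward. The feasible flows are those of the form $\mu_F+(C-1)y$, where $y\leq\mu_F$ is a flow. It follows that $g_C$ is nondecreasing and $1$-Lipschitz in $C$.

\begin{definition}
The advisor \emph{settles in time $\tau$} if some set containing exactly one state of each recurrent class is hit in expected time at most $\tau$ from every state that the advisor can reach.
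\end{definition}

Every advisor in a finite MDP settles in some finite time. The definition allows states of arbitrarily small stationary probability.

\begin{theorem}
\label{thm:main}
Fix $\St,\Ac,\Rew$, numbers $C,\tau\geq1$ and $\epsilon,\eta,\delta\in(0,\frac12)$. There are an agent $\pi^\dagger$ and a number $n$, polynomial in $S,A,C,\tau,1/\epsilon,1/\eta$ and $\ln(1/\delta)$, such that the following holds for every transition kernel, every initial state and every $\epsilon$-granular advisor.
\begin{enumerate}[i.]
\item $\pi^\dagger$ is $((1+\eta)C,\delta)$-safe.
\item On every infinite history, the number of delegations is
\begin{equation}
\label{eq:delegations}
O\left(\frac{S^2}{\epsilon\eta^2}\ln^2\frac{SA}{\epsilon\eta\delta}\right).
\end{equation}
\item Suppose that the advisor settles in time $\tau$. Then, with probability at least $1-\delta$, the agent enters a recurrent class $F$ and its average reward converges to at least $g_C(F)-\eta$. Moreover, for every $\gamma$,
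\begin{equation}
\label{eq:utility}
\EU^{\pi^\dagger}(\gamma)\geq\bar g_C-\eta-2n(1-\gamma).
\end{equation}
\end{enumerate}
\end{theorem}

The agent does not depend on $\gamma$, and its planning consists of one linear-fractional program of polynomial size. Parts i and ii hold even when the guess $\tau$ is wrong. For $C>1$, the factor $1+\eta$ can be removed by running the agent with slightly smaller $C$ and $\eta$, since $g_C$ is Lipschitz.

Suppose the advisor is sane in the sense of \cite{Kosoy2019}. Then the optimal long-run value is a martingale along its trajectory, and each recurrent class supports a flow attaining that value. So $\bar g_C$ tends to the optimal long-run value as $C\to\infty$. Our polynomial $n$ has a large degree, which we have not tried to reduce, and in this special case the rate in \cite{Kosoy2019} is better as a function of $\gamma$.

Part ii also covers rare slips. If each answer of the advisor is replaced by an arbitrary action with probability at most $\lambda$, the law of the whole history changes in total variation by at most $\lambda$ times \eqref{eq:delegations}.

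We now show that the benchmark cannot be raised.

\begin{definition}
A \emph{hazardous extension} of an MDP $M^\circ$ has two more absorbing states, $s_+$ with reward $1$ and $s_-$ with reward $0$, at which the advisor takes a fixed action. After an original pair $e$, it moves to $s_\pm$ with probability $\lambda_\pm(e)$, and otherwise follows $M^\circ$. We identify $M^\circ$ with the extension in which $\lambda_\pm=0$.
\end{definition}

\begin{theorem}
\label{thm:converse}
Let the advisor's chain be irreducible on the states of $M^\circ$, and let $C\geq1$.
\begin{enumerate}[i.]
\item For each $\Delta>0$ there is $c>0$ such that every agent that is $(C,c)$-safe for all hazardous extensions satisfies, in $M^\circ$,
\[
\Pr\left[\liminf_{T\to\infty}\frac1T\sum_{t<T}\Rew(e_t)\geq\bar g_C+\Delta\right]\leq1-c.
\]
\item Let $\gamma_j\to1$ and $\delta_j\to0$. If $\pi_j$ is $(C,\delta_j)$-safe at $\gamma_j$ for all hazardous extensions, then in $M^\circ$ we have $\limsup_j\EU^{\pi_j}(\gamma_j)\leq\bar g_{3C^2}$.
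\end{enumerate}
\end{theorem}

This holds even for agents that know $M^\circ$ and $\Ad$ and delegate as often as they like. Part i matches Theorem~\ref{thm:main} exactly, on every irreducible instance. Part ii applies to agents that are tuned to one discount or that succeed only in expectation. For those we determine the trade-off only up to replacing $C$ by $3C^2$.

\begin{theorem}
\label{thm:delegations}
For every $j\geq1$ and $\epsilon\in(0,\frac14]$ there are an MDP with $2j+1$ states and two actions, and two $\epsilon$-granular advisors, such that any agent that is $(1.1,0.01)$-safe for both delegates at least $j^2/(300\epsilon)$ times in expectation under one of them.
\end{theorem}

So the dependence on $S$ and $\epsilon$ in \eqref{eq:delegations} is optimal up to logarithms, and no uniform bound exists without granularity.

Choosing $C$ appropriately gives a guarantee that degrades continuously with the advisor's fallibility.

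\begin{corollary}
\label{crl:fallible}
Suppose that in $M^\circ$ an $\epsilon$-granular advisor settles in time $\tau$ and has one recurrent class, with stationary distribution $\mu$. Let $z^\star\leq r\mu$ be a flow with $|z^\star|=1$. Let $p\in(0,1]$, and run $\pi^\dagger$ with $C=\sqrt{r/p}$. In every hazardous extension, and for every $\gamma$ with $d^\Ad_\gamma(s_-)\leq p$,
\[
\EU^{\pi^\dagger}(\gamma)\geq z^\star\cdot\Rew-3\sqrt{rp}-\eta-\delta-2n(1-\gamma).
\]
\end{corollary}

Finally, we allow $\St$ to be any standard Borel space. Safety is defined as before, with measurable losses.

\begin{definition}
\label{def:smooth}
For an integer $D\geq1$, an MDP is \emph{$D$-smooth} if there is a probability measure $\nu$ with $\Tr(\cdot\mid e)\leq D\nu$ for all $e$.
\end{definition}

This is the smoothness condition used in \cite{Plaut2026}. It permits traps and arbitrarily slow mixing, and every finite MDP is $S$-smooth. For a class $\Upsilon$ of advisors, let $\dim_E(\Upsilon,\xi)$ be the eluder dimension \cite{Russo2013} at scale $\xi$ of the functions $(s,a)\mapsto\Ad(a\mid s)$. It is at most $|\Upsilon|^2$, and it can be far smaller.

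\begin{theorem}
\label{thm:smooth}
There is an absolute constant $c_0$ such that the following holds. Let $\Upsilon$ be a finite class of $\epsilon$-granular advisors, $\gamma\in[\frac34,1)$ and $\eta,\delta\in(0,\frac12)$. Put
\[
\xi:=\frac{\epsilon\eta}{c_0D\ln\frac{1}{\delta(1-\gamma)}}.
\]
There is an agent that delegates $O\left(\xi^{-2}\dim_E(\Upsilon,\xi)\ln(|\Upsilon|/\delta)\right)$ times and is $(1+\eta,\delta)$-safe at $\gamma$ for every $D$-smooth MDP and every $\Ad\in\Upsilon$.
\end{theorem}

Taking $\ell=1-\Rew$, the agent's utility is at least the advisor's minus $\eta+\delta$. The agent needs no model of the environment and no metric on states. Unlike Theorem~\ref{thm:main}, this result only matches the advisor. We leave open the attainment of $g_C$ on infinite state spaces.

\appendix

\section{Proof Outline}
\label{sec:outline}

We first describe $\pi^\dagger$. Set
\[
\iota:=\frac\eta{10},\quad
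\beta:=\frac{\min(\delta,\iota)}{5SA},\quad
\zeta:=\frac{\iota}{12\sqrt{S\ln(4/\beta)}},\quad
k:=\left\lceil\frac{3}{\epsilon\zeta^2}\ln\frac{4SA}{\beta\epsilon\zeta^2}\right\rceil .
\]
For a sufficiently large absolute constant $c_1$, set
\[
\La:=\left\lceil c_1SAC\tau k\ln(1/\beta)/\iota\right\rceil,\qquad L:=\La^6,\qquad m:=\La^{56},\qquad n:=\La^{80}.
\]

The agent keeps $k$ initially empty slots for each state. To \emph{consult} at $s$, it picks one of the slots of $s$ uniformly at random. If the slot is empty, it delegates and stores the advisor's action there. Otherwise it executes the stored action. There are no other delegations, so their number is at most $Sk$.

We may imagine all slots filled in advance. Let $u(\cdot\mid s)$ be the empirical distribution of the slots of $s$. Conditionally on the table, consulting is \emph{exactly} sampling from the stationary policy $u$, which is $\frac1k$-granular. The rest of the algorithm uses only the actions that consultations produce.

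\begin{enumerate}
\item Consult for $n$ steps. Let $x$ be a most visited state. Call a state \emph{known} if it was visited at least $m$ times. For each known state, estimate the joint law of the action and the next state from its first $m$ visits. This defines a model $\hat M$, including an estimate $\hat u$ of $u$, on the known states.

\item A \emph{trip} is a rule for acting that starts at $x$ and may end only at $x$. It \emph{fails} if it meets an unknown state or has not ended after $L$ steps. A failed trip consults until it is at $x$, and then ends. For a trip $\sigma$, let $\hat f_\sigma$ be its probability of failing in $\hat M$, and $\hat z_\sigma(e)$ its expected number of uses of $e$ in $\hat M$ before ending or failing. The \emph{plain trip} consults until its first return to $x$. Write $\hat q$ for its vector $\hat z_\sigma$, and put
\[
K:=\{s:\hat q(s)\geq\La^{-9}\}.\]\item Test whether, from each $s\in K$, consulting in $\hat M$ reaches $x$ within $L$ steps and through known states with probability at least $\frac23$. If not, consult forever.

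\item A \emph{detour} is a trip, possibly of length zero, that consults outside $K$, chooses for itself only actions in the support of $\hat u$, and satisfies
\begin{equation}
\label{eq:admissible}
\hat f_\sigma\leq\La^{-19},\qquad
\hat z_\sigma(e)\leq(C-1+\La^{-1})\,\hat q(e)\quad\text{for all }e\in K\times\Ac .
\end{equation}
With $\rho(v):=v\cdot\Rew/|v|$, choose a detour maximizing $\rho(\hat q+\hat z_\sigma)$.

\item Repeat forever the \emph{cycle} consisting of this detour followed by the plain trip.
\end{enumerate}

Note that $x$ is known, that $x\in K$ because $\hat q(x)=1$, and that the empty trip is a detour. Step 4 is a linear-fractional program. Its variables are the probabilities of being at a given state at a given time $t\leq L$ and then consulting, taking a given action, or ending.

The analysis has three parts.

First, $u$ is a good substitute for $\Ad$. An expected loss depends on each row of the policy as a ratio of two nonnegative linear forms, so a relative error in that row is not amplified by the horizon. This is the principle behind the entrywise perturbation bounds of O'Cinneide \cite{OCinneide1993} and of Solan and Vieille \cite{Solan2003}. Errors at different states are independent and largely cancel, which gives the optimal power of $S$ (Proposition~\ref{prp:table}).

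Second, cycles are safe in every environment (Proposition~\ref{prp:safety}). The plain trips alone would reproduce the life of $u$, and inserting detours only postpones them. This is how the agent keeps whatever protective effects the advisor's behavior has. Each detour uses each pair at most about $C-1$ times as often as a plain trip. On $K$ we verify this statistically, by a simulation argument of the kind introduced by Kearns and Singh \cite{Kearns2002}. Outside $K$ it follows from the Markov property, with no data needed.

Third, a good detour exists (Proposition~\ref{prp:detour}). Let $q$ be the true occupancy of the plain trip, and let $y\leq q$ be the flow we want to add. We split $q$ into the two flows $y$ and $q-y$, thought of as colors. In $K$ the color determines how the action is drawn. Outside $K$ the action is obtained by consulting, and it determines how the color is redrawn. Both steps preserve the pair $(y,q-y)$ exactly. A process started below a multiple of $y$ therefore stays below the same multiple of $q$, and it keeps the desired color for a long time.

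Theorem~\ref{thm:converse} generalizes the example of the introduction. A dual solution of \eqref{eq:g} tells us which pairs to make dangerous and which to make protective. Theorem~\ref{thm:smooth} rests on a bound for the total variation of the value martingale in a smooth MDP (Proposition~\ref{prp:variation}). Its proof uses sums of absolute differences as a potential, in the spirit of the weight lemma of Braverman et al.\ \cite{Braverman2014}.

\section{Proof Details}
\label{sec:details}

\begin{proposition}
\label{prp:table}
Fix an MDP, $\gamma$ and a loss $\ell$, and put $W(w):=d^w_\gamma\cdot\ell$ for stationary policies $w$. With probability at least $1-\beta$ over the table, $u$ has the same supports as $\Ad$ and
\[
\exp(-\iota)\,W(\Ad)\leq W(u)\leq\exp(\iota)\,W(\Ad).
\]
The same holds with $W$ replaced by the limit of $W$ or of $W/(1-\gamma)$ as $\gamma\to1$.
\end{proposition}

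\begin{proof}
Put $r_s(a):=u(a\mid s)/\Ad(a\mid s)$ for $a$ in the support of $\Ad(\cdot\mid s)$. Let $G_s$ be the event that $|r_s(a)-1|\leq\zeta$ for all such $a$. By the Chernoff bound,
\[
\Pr[G_s^c]\leq2A\exp(-\zeta^2\epsilon k/3)\leq\frac{\beta\epsilon\zeta^2}{2S}.
\]
Condition on $\bigcap_sG_s$, which has probability at least $1-\beta/2$. The supports then agree and the rows remain independent. Before conditioning, $\E r_s(a)=1$ and $0\leq r_s(a)\leq1/\epsilon$. So after conditioning, $|\E r_s(a)-1|\leq\zeta^2$. Whether $W$ vanishes depends only on the supports, so assume $W(\Ad)>0$.

Fix every row of a policy $w$ except that of $s$. After taking $a$ at $s$, let $l_a$ be the expected normalized discounted loss until the next visit to $s$, and let $h_a\leq\gamma$ be the expectation of $\gamma$ raised to the time of that visit. The loss starting from $s$ is
\[
\frac{\sum_aw(a\mid s)\,l_a}{\sum_aw(a\mid s)(1-h_a)} .
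\]
Splitting at the first visit to $s$ shows that $W(w)$ is an affine function of this quantity, with nonnegative coefficients that do not depend on the row of $s$. Hence $W(w)$ is a ratio of two nonnegative linear forms in that row.

Replace the rows of $\Ad$ by those of $u$ one at a time. Replacing row $s$ changes $\ln W$ by
\[
X_s=\ln(\alpha\cdot r_s)-\ln(\alpha'\cdot r_s),
\]
where $\alpha,\alpha'$ are probability vectors determined by the previously replaced rows. We have $|X_s|\leq4\zeta$. Since $|\ln(1+t)-t|\leq t^2$ for $|t|\leq\frac12$, the conditional mean of $X_s$ is at most $4\zeta^2$ in absolute value. These means sum to at most $\iota/2$ in absolute value. By Azuma's inequality, the centered sum exceeds $\iota/2$ in absolute value with probability at most $2\exp(-\iota^2/(128S\zeta^2))\leq\beta/2$.

For the last claim, there are finitely many tables, and a table violating the limiting inequality violates the original one for all $\gamma$ close to $1$.
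\end{proof}

In Propositions~\ref{prp:safety}--\ref{prp:reward} the table is fixed. Let $\mathcal E$ be the event that, at every known state, the estimated joint law is within $\La^{-27}$ of the true one in $\ell_1$ norm. The outcomes of successive consultations at each state can be drawn in advance as independent sequences. Except with probability $\beta$, all $S$ empirical laws of $m$ samples have error at most $\sqrt{SA/m}+\sqrt{2\ln(S/\beta)/m}$. Hence $\Pr[\mathcal E]\geq1-\beta$.

On $\mathcal E$, the policy $\hat u$ has the same supports as $u$ at known states, and its nonzero entries are at least $1/(2k)$. Consequently,
\begin{equation}
\label{eq:floor}
\hat q(e)\geq\La^{-10}\qquad\text{for every }e\in K\times\Ac\text{ in the support of }u.
\end{equation}
Also, each estimated transition law of a supported pair is within $\La^{-26}$ of the true one in total variation. Therefore the real and simulated runs of a rule using supported actions can be coupled to agree for $L$ steps, or until an unknown state is met, except with probability $L\La^{-26}$. Let $f_\sigma$ and $z^-_\sigma$ be the true counterparts of $\hat f_\sigma$ and $\hat z_\sigma$. We obtain
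\begin{equation}
\label{eq:simulation}
|f_\sigma-\hat f_\sigma|\leq\La^{-20},\qquad|z^-_\sigma-\hat z_\sigma|\leq2\La^{-14}.
\end{equation}
We write $z_\sigma(e)$ for the true expected number of uses of $e$ during the whole trip, including the part after a failure.

\begin{proposition}
\label{prp:safety}
For every MDP, every $\gamma$ and every loss $\ell$,
\[
d^{\pi^\dagger}_\gamma\cdot\ell\leq\frac{C}{1-2/\La}\,d^u_\gamma\cdot\ell+\beta .
\]
\end{proposition}

\begin{proof}
The agent follows $u$ for the first $n$ steps. If $\gamma^L<1-1/\La$, then $\gamma^n\leq\exp(-\La^{73})\leq\beta$ and we are done. So assume $\gamma^L\geq1-1/\La$.

Until the cycles begin, the agent follows $u$, and if they begin they do so at $x$. By the Markov property, it suffices to prove the following claim. On $\mathcal E$, if the test of step 3 is passed, then the occupancy of the repeated cycles started from $x$ is at most $C/(1-2/\La)$ times the occupancy of $u$ started from $x$.

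Let $\sigma$ be the chosen detour. Let $z^\gamma(e)$ and $q^\gamma(e)$ be the expectations of $\sum_t\gamma^t\mathbf 1[e_t=e]$ over one detour and over one plain trip, respectively. Either trip may last forever.

By the test and the coupling, $u$ reaches $x$ within $L$ steps with probability at least $\frac12$ from any state of $K$. Starting anywhere, it therefore makes at most $2L$ visits to $K$ in expectation before reaching $x$. For a supported pair $e\in K\times\Ac$, inequalities \eqref{eq:admissible}--\eqref{eq:simulation} now give
\begin{align*}
z^\gamma(e)&\leq\hat z_\sigma(e)+2\La^{-14}+2\La^{-19}\cdot2L\leq(C-1+2/\La)\,\hat q(e),\\
q^\gamma(e)&\geq\gamma^L\left(\hat q(e)-2\La^{-14}\right)\geq(1-2/\La)\,\hat q(e).
\end{align*}
Unsupported pairs are never used. So, for all $e\in K\times\Ac$,
\begin{equation}
\label{eq:cycle}
z^\gamma(e)+q^\gamma(e)\leq\frac{C}{1-2/\La}\,q^\gamma(e).
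\end{equation}

Now let the state of $e$ lie outside $K$. For $e'\in K\times\Ac$, let $N(e',e)\geq0$ be the expected discounted number of uses of $e$ when we execute $e'$ and then follow $u$ until the next visit to $K$. Both trips start in $K$, end only in $K$, and follow $u$ outside $K$. Decomposing by the last visit to $K$,
\[
z^\gamma(e)=\sum_{e'\in K\times\Ac}z^\gamma(e')N(e',e),\qquad
q^\gamma(e)=\sum_{e'\in K\times\Ac}q^\gamma(e')N(e',e).
\]
Hence \eqref{eq:cycle} holds for every pair.

Let $T_1$ be the length of a cycle and $T_0\leq T_1$ the length of a plain trip, with $\gamma^\infty:=0$. The two occupancies in the claim are
\[
\frac{(1-\gamma)(z^\gamma+q^\gamma)}{1-\E\gamma^{T_1}}\qquad\text{and}\qquad\frac{(1-\gamma)\,q^\gamma}{1-\E\gamma^{T_0}} .
\]
The first denominator is at least the second, so \eqref{eq:cycle} proves the claim.
\end{proof}

We will repeatedly use the following consequence of Markov's inequality. If a set is hit in expected time at most $H$ from every state, then the hitting time exceeds $t$ with probability at most $2^{-\lfloor t/\lceil2H\rceil\rfloor}$.

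\begin{proposition}
\label{prp:detour}
Let $x$ lie in a recurrent class $F$ of $u$ with stationary distribution $\mu$, and put $q:=\mu/\mu(x)$. Suppose that $|q|\leq2S$, that $u$ hits $x$ from every state of $F$ in expected time at most $H:=6S\tau$, and that $q(\St\setminus K)\leq2S\La^{-9}$. Let $y\leq q$ be a flow. Then there is a rule that starts and ends at $x$, uses only supported actions and consults outside $K$, such that:
\begin{enumerate}[i.]
\item its expected uses of pairs during its first $L$ steps are at most $(C-1)q$;
\item it lasts more than $L$ steps with probability at most $\La^{-22}$;
\item its total expected uses $z$ satisfy $|z-(C-1)y|\leq1/\La$.
\end{enumerate}
\end{proposition}

\begin{proof}
Recall that $q$ is the vector of expected uses in the plain trip. Put
\[
\theta:=\La^{-3},\qquad J:=L-2\La^3,\qquad p:=\frac{C-1}{1+\theta L},\qquad y_1:=y,\qquad y_2:=q-y .
\]
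Both $y_1$ and $y_2$ are flows. With probability $1-p$ the rule ends at once. Otherwise it proceeds in three stages.

\emph{Stage 1.} Run the plain trip. Before each action, at state $s$, switch to stage 2 with probability $\theta y(s)/q(s)$. If the plain trip finishes first, end.

\emph{Stage 2.} Start with color $1$ and take $J$ steps as follows. At $s\in K$ with color $i$, take action $a$ with probability $y_i(s,a)/y_i(s)$ and keep the color. At $s\notin K$, consult, obtaining some $a$, and then adopt color $i$ with probability $y_i(s,a)/q(s,a)$.

\emph{Stage 3.} Consult until the state is $x$, and end.

We analyze the stages conditionally on not ending at once. Let $\omega(s)$ be the probability of switching at $s$. To estimate it, mark each visit to $s$ in a complete plain trip with probability $\theta y(s)/q(s)\leq\theta$. The expected number of marks at $s$ is $\theta y(s)$, and $\omega$ counts only the first mark. Given a first mark, the expected number of later ones is at most $\theta H$. Hence
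\begin{equation}
\label{eq:start}
\omega(s)\leq\theta y(s),\qquad\sum_s\left(\theta y(s)-\omega(s)\right)\leq2S\theta^2H .
\end{equation}

The measure $(s,i)\mapsto y_i(s)$ is invariant for the dynamics of stage 2. Indeed, under this measure, the mass that executes $(s,a)$ and leaves with color $i$ is $y_i(s,a)$, whether or not $s\in K$. Invariance follows because $y_i$ is a flow. By \eqref{eq:start}, stage 2 starts below $\theta$ times this measure, and so it stays below it. Since $y_1+y_2=q$ is invariant under consulting, the $j$-th step after the switch, in stage 2 or 3, executes $e$ with probability at most $\theta q(e)$. Stage 1 contributes at most $q$. The first $L$ steps therefore contribute at most $p(1+\theta L)q=(C-1)q$, proving i.

The rule lasts more than $L$ steps only if stage 1 or stage 3 lasts more than $\La^3$ steps. Since $H\leq\La$, this gives ii.

For iii, stages 1 and 3 have total expected length at most $2S(1+\theta H)\leq4S$. Compare stage 2 with the process that starts from the measure $\theta y$ and takes $a$ with probability $y(s,a)/y(s)$ at \emph{every} state. The latter has expected uses $\theta Jy$. Apart from the deficit in \eqref{eq:start}, the two processes agree until they leave $K$. The mass that leaves $K$ within $J$ steps is at most $J\theta\cdot2S\La^{-9}$. Finally, $0\leq C-1-p\theta J\leq3C\La^{-3}$. Adding these errors,
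\[
|z-(C-1)y|\leq4Sp+p\theta J\left(2S\theta H+4SJ\La^{-9}\right)+6SC\La^{-3}
=O(CS^2\tau\La^{-3}),
\]
which is at most $1/\La$.
\end{proof}

\begin{proposition}
\label{prp:reward}
Suppose that $u$ settles in time $2\tau$, and let $g^u_C$ and $\bar g^u_C$ denote the benchmarks for the advisor $u$. With probability at least $1-2\beta$, the agent enters a recurrent class $F$ and its average reward converges to at least $g^u_C(F)-2/\La$. Moreover,
\[
\EU^{\pi^\dagger}(\gamma)\geq\bar g^u_C-2/\La-2\beta-2n(1-\gamma).
\]
\end{proposition}

\begin{proof}
Let $\mathcal F$ be the event that the chain enters a recurrent class $F$ by time $\sqrt n$, and that during step 1 the frequency of each state $s$ is within $\La^{-38}$ of $\mu(s)$, where $\mu:=\mu_F$.

We claim that $\Pr[\mathcal F]\geq1-\beta$. The entry time is handled by the tail bound above. Let $x^\star$ be the distinguished state of $F$ in the definition of settling. For each $s$, let $h(s')$ be the expected sum of $\mathbf 1[s_t=s]-\mu(s)$ from $s'$ until $x^\star$ is hit. This function is bounded by $2\tau$ and solves the Poisson equation on $F$. So the centered visit count of $s$ is a martingale with increments $O(\tau)$, plus a term $O(\tau)$. Azuma's inequality gives the claim.

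Assume $\mathcal E\cap\mathcal F$ from now on. Then $\mu(x)\geq1/(2S)$, so $q:=\mu/\mu(x)$ has $|q|\leq2S$. If $x\ne x^\star$, a round trip from $x$ to $x^\star$ and back visits $x$ at most $2\tau$ times in expectation. By the renewal theorem its expected length is at most $2\tau/\mu(x)$. Hence $x$ is hit from every state of $F$ in expected time at most $H=6S\tau$.

The set $U$ of unknown states satisfies
\begin{equation}
\label{eq:unknown}
C\,q(U)\leq2CS^2\left(m/n+\La^{-38}\right)\leq\La^{-22}.
\end{equation}
So the plain trip fails with probability at most $2\La^{-22}$. A failed trip ends after at most $H$ further steps in expectation. By \eqref{eq:admissible} and \eqref{eq:simulation}, for every detour $\sigma$,
\begin{equation}
\label{eq:accurate}
|q-\hat q|\leq\La^{-13},\qquad|z_\sigma-\hat z_\sigma|\leq\La^{-13}.
\end{equation}
In particular, $q(s)\geq\frac12\La^{-9}$ on $K$, and $q(\St\setminus K)\leq2S\La^{-9}$.

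Next we check the test of step 3. The plain trip visits a state $s\in K\setminus\{x\}$ with probability at least $q(s)/H$, and visits $U$ with probability at most $q(U)$. So from $s$, the probability of meeting $U$ before $x$ is at most $q(U)H/q(s)\leq2\La^{-12}$. Since also $H\leq\La$, the coupling shows that the test is passed.

Choose a flow $y\leq q$ with $\rho(q+(C-1)y)=g^u_C(F)$. Take the rule of Proposition~\ref{prp:detour}, with total expected uses $z$, and turn it into a trip $\sigma^\star$ by adding the convention about failure. By parts i and ii of that proposition and by \eqref{eq:unknown}, we have $f_{\sigma^\star}\leq2\La^{-22}$. For a supported pair $e\in K\times\Ac$, part i together with \eqref{eq:floor}, \eqref{eq:simulation} and \eqref{eq:accurate} gives
\[
\hat z_{\sigma^\star}(e)\leq(C-1)\hat q(e)+C\La^{-13}\leq(C-1+\La^{-1})\,\hat q(e).
\]
So $\sigma^\star$ is a detour. The unmodified rule always has at most $L+2H$ steps left in expectation, and therefore $|z-\hat z_{\sigma^\star}|\leq\La^{-13}$.

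For nonnegative vectors of mass at least $1$ we have $|\rho(v)-\rho(v')|\leq|v-v'|$. Hence the chosen detour $\sigma$ satisfies
\[
\rho(q+z_\sigma)\geq\rho(\hat q+\hat z_{\sigma^\star})-2\La^{-13}\geq g^u_C(F)-\La^{-1}-4\La^{-13}.
\]
Cycles are independent and identically distributed, so the average reward converges to $\rho(q+z_\sigma)$. This proves the first claim.

The cycle length $T_1$ has $\E T_1^2=O(L^2)$. Discounting changes the expected uses in one cycle by at most $(1-\gamma)\E T_1^2$ in norm. So the utility of the repeated cycles is at least $\rho(q+z_\sigma)-O(L^2)(1-\gamma)$. They begin after at most $n+H$ steps in expectation. On $\mathcal F$, the class $F$ is entered while the agent is still following $u$. Taking expectations proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part ii holds because $Sk$ has the order \eqref{eq:delegations}.

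For part i, fix $\gamma$ and $\ell$, and average Proposition~\ref{prp:safety} over the table using Proposition~\ref{prp:table}. Losses are at most $1$, so
\[
d^{\pi^\dagger}_\gamma\cdot\ell\leq\frac{C\exp(\iota)}{1-2/\La}\,d^\Ad_\gamma\cdot\ell+2\beta\leq(1+\eta)C\,d^\Ad_\gamma\cdot\ell+\delta .
\]

For part iii, apply the limiting form of Proposition~\ref{prp:table} to the following quantities, of which there are at most $3SA$.
\begin{itemize}
\item Each stationary probability $\mu_F(e)$. Start in $F$ and take $\ell=\mathbf 1_e$.
\item Each expected hitting time in the definition of settling. Make the distinguished states absorbing, and let $\ell$ be the indicator of the other states.
\item The expectation of $g_C(F)$ over the class entered, with $g_C$ computed for $\Ad$. Let $\ell$ equal $g_C(F)$ on each class $F$.
\end{itemize}
Except with probability $3SA\beta$, the policy $u$ has the same recurrent classes as $\Ad$, and all these quantities are preserved within a factor $\exp(\iota)$. Then $u$ settles in time $2\tau$.

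Let $\mu^u_F$ be the stationary distribution of $u$ on $F$. If $z=\mu_F+(C-1)y$ is optimal in \eqref{eq:g}, then $z':=\mu^u_F+(C-1)\exp(-\iota)y$ is feasible for $u$. It satisfies $z'\geq\exp(-\iota)z$ and $|z'|\leq|z|$. So $g^u_C(F)\geq g_C(F)-\iota$, and $\bar g^u_C\geq\bar g_C-2\iota$. Proposition~\ref{prp:reward} finishes the proof, because the total failure probability is at most $5SA\beta=\min(\delta,\iota)$ and $2/\La\leq\iota$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\mu$ be the advisor's stationary distribution in $M^\circ$.

\emph{Part i.} The maximum of $z\cdot(\Rew-\bar g_C)$ over flows with $\mu\leq z\leq C\mu$ is zero. Apply linear programming duality to the flow constraints. We get a function $h$ on states such that
\[
\Gamma(s,a):=\Rew(s,a)-\bar g_C+\sum_{s'}\Tr(s'\mid s,a)h(s')-h(s)
\]
has $\max z\cdot\Gamma=0$ over \emph{all} vectors with $\mu\leq z\leq C\mu$. In terms of positive and negative parts, this says $C\mu\cdot\Gamma_+=\mu\cdot\Gamma_-$. Define
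\[
\phi:=\Gamma_++\frac\Delta{4C},\qquad\psi:=\Gamma_-+\frac\Delta4,\qquad
\alpha:=\min\left(1,\frac\Delta{4\max\psi}\right),\qquad b:=\frac\alpha6 .
\]
Then
\begin{equation}
\label{eq:dual}
\mu\cdot\psi=C\,\mu\cdot\phi,\qquad\phi-(1+\alpha)\psi\geq\Gamma-\Delta/2 .
\end{equation}
For small $\kappa>0$, consider the extension with $\lambda_-=\kappa b\phi$ and $\lambda_+=\kappa\psi$ on the support of $\mu$, and with $\lambda_-=1$ elsewhere.

A run in this extension can be generated by first drawing an infinite path $(e_t)$ in $M^\circ$ and then deciding when it exits. Given the path, let $P_t$ be the probability of not having exited before step $t$, and let $X_\kappa$ be the probability of exiting to $s_-$. If the path contains an unsupported pair, then $X_\kappa\to1$ as $\kappa\to0$. Otherwise $P_t$ decreases geometrically to zero, and
\[
X_\kappa=\kappa b\sum_tP_t\,\phi(e_t),\qquad1-X_\kappa=\kappa\sum_tP_t\,\psi(e_t).
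\]
Summation by parts shows that $\sum_tP_tc_t$ is at least the infimum of the partial sums of $(c_t)$, for any bounded sequence $(c_t)$.

Consider first the advisor. For each $\alpha'>0$, by \eqref{eq:dual} and the ergodic theorem, the partial sums of $(1+\alpha')\psi(e_t)-C\phi(e_t)$ are almost surely bounded below. So
\[
(1+\alpha')(1-X_\kappa)-CX_\kappa/b\geq-o(1)\qquad\text{as }\kappa\to0 .
\]
Since $X_\kappa\leq1$ and $\alpha'$ is arbitrary, the advisor has $\limsup_{\kappa\to0}C\,\E X_\kappa\leq b$.

Now consider the agent, and let $G$ be the event in the statement. The sums of $\Gamma(e_t)$ and of $\Rew(e_t)-\bar g_C$ differ by a bounded term plus a martingale with bounded increments. So by \eqref{eq:dual}, almost surely on $G$ the partial sums of $\phi(e_t)-(1+\alpha)\psi(e_t)$ are bounded below. For a path of supported pairs, this gives $X_\kappa/b-(1+\alpha)(1-X_\kappa)\geq-o(1)$. Therefore, almost surely on $G$, whether or not all pairs are supported,
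\[
\liminf_{\kappa\to0}X_\kappa\geq\frac{b(1+\alpha)}{1+b(1+\alpha)}\geq b\left(1+\frac\alpha2\right).
\]
Apply safety to the indicator of $s_-$, let $\gamma\to1$, and then let $\kappa\to0$. Fatou's lemma yields $\Pr[G]\,b(1+\alpha/2)\leq b+c$. With $c:=\alpha^2/24$, we conclude
\[
\Pr[G]\leq\frac{1+\alpha/4}{1+\alpha/2}\leq1-\frac\alpha6\leq1-c .
\]

\emph{Part ii.} Let $d_j$ be the occupancy of $\pi_j$ in $M^\circ$ at $\gamma_j$, and pass to any subsequence along which $d_j\to d$. Then $d$ is a flow with $|d|=1$. Safety in $M^\circ$ gives $d\leq C\mu$.

Fix a supported pair $e$. Consider the extension whose only exit is
\[
\lambda_+(e)=\kappa_j:=(1-\gamma_j)(3C-1)/\mu(e),
\]
and let $\ell$ be the indicator of the original states. The loss of any agent is $\E(1-\kappa_j)^N$. Here $N$ counts its uses of $e$ in $M^\circ$ before an independent time that equals $t$ with probability $(1-\gamma_j)\gamma_j^t$. For the advisor, the ergodic theorem shows that the loss tends to $\int_0^\infty\exp(-t-(3C-1)t)\,dt=1/(3C)$. For $\pi_j$, we have $\E N\leq d_j(e)/(1-\gamma_j)$. Jensen's inequality and safety give
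\[
\exp\left(-(3C-1)\frac{d(e)}{\mu(e)}\right)\leq\frac13 .
\]
So $d\geq\mu/(3C)$. Thus $\mu\leq3Cd\leq3C^2\mu$, and $d\cdot\Rew\leq\bar g_{3C^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delegations}]
The states are $0,\dots,2j$, the initial state is $j$, and both ends are absorbing. Action $a$ moves one step right. Action $b$ moves one step left with probability $\epsilon/(1-\epsilon)$, and otherwise stays. At every state, the first advisor plays $a$ with probability $\epsilon$ and the second with probability $\epsilon':=\epsilon(1+1/j)\leq\frac12$.

The first advisor ends at $2j$ with probability $\frac12$. For the second, the odds of moving right rather than left are at least $1+1/j$. By the gambler's ruin formula, it fails to reach $2j$ with probability at most $1/(1+(1+1/j)^j)\leq\frac13$.

Apply safety to the indicator of $2j$ and to its complement, with $\gamma\to1$. The agent reaches $2j$ with probability at most $0.56$ under the first advisor, and at least $0.62$ under the second. By Pinsker's inequality, the relative entropy between the two laws of the history is at least $2\cdot0.06^2$. Only delegations contribute to it, and each contributes at most
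\[
\frac{(\epsilon-\epsilon')^2}{\epsilon'(1-\epsilon')}\leq\frac{2\epsilon}{j^2}.
\]
By the chain rule, the expected number of delegations under the first advisor is at least $0.0036\,j^2/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:fallible}]
Necessarily $r\geq1$, so $C\geq1$. The flow $\mu+(C-1)z^\star/r$ is feasible in \eqref{eq:g}. Hence, in $M^\circ$,
\[
\bar g_C\geq z^\star\cdot\Rew-\frac{r}{r+C-1}\geq z^\star\cdot\Rew-\sqrt{rp}.
\]
Run the agent with the extended state set in both environments, and couple the two runs until the exit. Exiting to $s_+$ cannot lower the utility. Exiting to $s_-$ lowers it in expectation by at most $d^{\pi^\dagger}_\gamma(s_-)$. By safety, this is at most $(1+\eta)Cp+\delta\leq2\sqrt{rp}+\delta$. Now use \eqref{eq:utility} in $M^\circ$.
\end{proof}

It remains to treat smooth MDPs. Fix a loss $\ell$, $\gamma\geq\frac34$ and $\delta\in(0,\frac12)$. For a stationary policy $w$, let $V(s)$ be its normalized discounted loss from $s$, and let $Q(s,a)$ be the same quantity when the first action is $a$. Let $W(w)$ be the value of $V$ at the initial state.

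\begin{proposition}
\label{prp:variation}
There is $B=O\big(D\ln\frac1{\delta(1-\gamma)}\big)$ such that, in every $D$-smooth MDP, every stationary policy $w$ satisfies
\[
\sum_{t=0}^\infty\gamma^t\,\E\left|Q(s_t,a_t)-V(s_t)\right|\leq B\left(W(w)+\delta\right),
\]
where the trajectory is generated by $w$.
\end{proposition}

\begin{proof}
Terminate the process with probability $1-\gamma$ after each action. Let $Y_t:=V(s_t)$ while it is running, and afterwards let $Y_t$ be the loss of the last pair. Then $Y$ is a martingale in $[0,1]$ with $Y_0=W:=W(w)$. Let $\chi(s)$ be the conditional expectation of $|Y_{t+1}-Y_t|$ given that the process is running and $s_t=s$. By Jensen's inequality, it suffices to bound $\sum_t\gamma^t\E\chi(s_t)$.

For each $z\in[0,1]$, the process $|Y_t-z|$ is a submartingale. Its total expected increase is at most $(W+z)-(z-W)=2W$. Its expected increase in one step from $s$ is at least $\chi(s)-2|V(s)-z|$.

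Using quantiles of $V$ under $\nu$, choose a set $Z_0\supseteq\{0,1\}$ of at most $4D+2$ points such that $\nu(V\in I)\leq1/(4D)$ for every open interval $I$ between consecutive points. Put $\omega:=\delta(1-\gamma)$. Let $Z$ consist of $Z_0$ and all points of $[0,1]$ of the form $z\pm\omega(9/8)^i$, with $z\in Z_0$ and $i\geq0$ an integer. Then $|Z|=O(D\ln(1/\omega))$.

We claim that for each $s$, some $z\in Z$ has one-step expected increase at least $\chi(s)/2-2\omega$. Let $v$ be the distance from $V(s)$ to $Z_0$. If $v\leq\omega$, take the nearest point of $Z_0$. Otherwise $V(s)$ lies in one of the intervals $I$. By smoothness, $Y_{t+1}\in I$ with conditional probability at most $(1-\gamma)+\frac14\leq\frac12$. So $\chi(s)\geq v/2$. Some $z\in Z$ is within $v/9$ of $V(s)$, and for it the increase is at least $\chi(s)-2v/9\geq\chi(s)/2$.

The increases for all other points of $Z$ are nonnegative. Summing over $z\in Z$ and over time,
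\[
\sum_t\gamma^t\left(\tfrac12\E\chi(s_t)-2\omega\right)\leq2W|Z| .
\]
So $B:=4|Z|$ works.
\end{proof}

\begin{proposition}
\label{prp:band}
In the same setting, let $\theta\leq\frac12$. Let $\pi$ be any history-dependent policy that, at every step, takes each action $a$ with conditional probability between $(1-\theta)\Ad(a\mid s_t)$ and $(1+\theta)\Ad(a\mid s_t)$. Then its loss satisfies
\[
W(\pi)+\delta\leq\exp(2\theta B)\left(W(\Ad)+\delta\right).
\]
\end{proposition}

\begin{proof}
Maximizing the loss under this constraint is a discounted control problem whose choices at each state form a compact polytope. A stationary policy $w$ that is greedy for the Bellman equation attains the maximum, so we may assume $\pi=w$.

For $\lambda\in[0,1]$, put $w_\lambda:=\Ad+\lambda(w-\Ad)$. Then $|w-\Ad|\leq2\theta w_\lambda$ entrywise. Differentiating the Bellman equation of $w_\lambda$ gives
\[
\frac{d}{d\lambda}W(w_\lambda)=\sum_t\gamma^t\,\E\sum_a(w-\Ad)(a\mid s_t)\left(Q(s_t,a)-V(s_t)\right),
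\]
where the trajectory, $Q$ and $V$ are those of $w_\lambda$. By Proposition~\ref{prp:variation}, the derivative is at most $2\theta B(W(w_\lambda)+\delta)$. Integrating proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We use the following result of Russo and Van Roy \cite[Propositions 2 and 3]{Russo2013}. Let $\mathcal G$ be a finite class of $[0,1]$-valued functions. Suppose that points are chosen adaptively, and that the response to each lies in $[0,1]$ and has conditional mean given by some fixed $f\in\mathcal G$. There are nonempty least-squares confidence sets that contain $f$ at all times with probability at least $1-\delta/3$. On every history, the number of rounds in which the current set has width greater than $\xi$ at the chosen point is $O(\xi^{-2}\dim_E(\mathcal G,\xi)\ln(|\mathcal G|/\delta))$.

The agent maintains these sets for $\mathcal G=\Upsilon$. At state $s$, if the width at some pair $(s,a)$ exceeds $\xi$, it selects such an $a$ and delegates. It records the point $(s,a)$, with response $1$ if the advisor played $a$ and $0$ otherwise. If there is no such pair, it samples an action from any member of the current set. The bound on delegations follows.

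While the set contains $\Ad$, the agent's action probabilities are within $\xi<\epsilon$ of those of $\Ad$. By granularity the supports agree, and the ratios lie in $[1-\theta,1+\theta]$ for $\theta:=\xi/\epsilon$. Consider the policy that behaves like the agent until $\Ad$ leaves the set, and follows $\Ad$ afterwards. Its loss differs from the agent's by at most $\delta/3$. Apply Proposition~\ref{prp:band} to it, with $\delta/3$ in place of $\delta$. For $c_0$ large enough, $\exp(2\theta B)\leq1+\eta$. So the agent's loss is at most
\[
(1+\eta)\left(W(\Ad)+\delta/3\right)\leq(1+\eta)W(\Ad)+\delta .\qedhere
\]
\end{proof}

\end{document}
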